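# On the limits of greedy data reduction in Support Vector Classification problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **To cap the number of data sent by a sensor, Del Favero et al. thin a set of $n$ points to $K$ by deleting, one at a time, the point whose removal leaves the largest minimum distance. We determine how far from optimal this step can be and how much look-ahead is needed to repair it. In the plane, for every tie-breaking rule, the minimum distance of the output can miss the optimum by a factor arbitrarily close to $(n-K+1)/2$, even if all the points are potential support vectors of a separable training set. With lexicographic tie-breaking the factor is at most $1+\lfloor (n-K)/2\rfloor$ in every metric space, and the sharp constant on the line is 3. If $\ell$ points are deleted optimally at a time, we find the worst-case factor up to constants for all $n,K,\ell$, over sets with distinct distances in any fixed dimension $d\ge2$. For $K\le n/2$ it is bounded exactly when $\ell$ is at least of order $K^{1/d}n^{1-1/d}$. Finally, for uniform random points in a cube of dimension $d\ge2$, with $K$ proportional to $n$ and ties broken lexicographically or by index, the covering radius exceeds the optimum by a factor $\Theta((\log n)^{1/d})$ with high probability.**

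*Index Terms*— **distributed classification, potential support vectors, data reduction, max-min dispersion, reverse greedy algorithms, lower bounds**

## I. Introduction

Agents that learn a decision boundary over a wireless network can transmit only a few of their measurements. For support vector machines (SVM), the selection scheme of Del Favero, Varagnolo, Dinuzzo, Schenato and Pillonetto [1] has two stages. The first aims to keep the *potential support vectors* (PSVs), i.e. the data that future measurements can turn into support vectors. For separable data it loses no information and is completely understood [1], [2]. If more than $K$ points of one class remain, the second stage [1, Algorithm 3] repeatedly deletes the point whose removal leaves the largest minimum distance. We call this stage *greedy thinning*. In [1] it is said to return the $K$ locations that best fill the visited region, and it is used in the experiments, but no guarantee is proved.

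Related deletion schemes appear in other fields. In [3] greedy deletion is compared experimentally with other heuristics for facility dispersion, and in [4] thinning algorithms are studied for scattered data interpolation. The archive truncation of the multi-objective optimizer SPEA2 [5] is greedy thinning with a lexicographic tie-breaking rule. In [6] approximation guarantees are proved for a steady-state SPEA2 on a two-objective benchmark. For greedy *insertion* the situation is classical: farthest-point traversal is within a factor 2 of the optimum for the covering radius [7] and for the minimum distance [8].

The worst-case results closest to ours concern other deletion criteria. In [9] reverse greedy for $K$-median is shown to have a ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$. In [10] the rule that least increases the covering radius is shown to have a ratio between $2K-2$ and $2K$, with a graph metric for the lower bound. The idea that successive deletions can confine all survivors to a small region is already present there. We are not aware of tight worst-case ratios for the criterion of [1] and [5].

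This paper makes three contributions. First, we construct planar sets of PSVs that greedy thinning consumes from one end to the other, without meeting a tie. For lexicographic tie-breaking and odd $n-K$, the resulting loss in minimum distance is exactly the worst possible in any metric space. Two dimensions are needed, since on the line the same rule loses at most a factor 3. Second, we consider the natural improvement that optimizes over $\ell$ deletions at once, and prove matching lower and upper bounds for inputs with distinct distances. In the plane, with $K\le n/2$, the look-ahead must reach order $\sqrt{nK}$ before any constant factor is guaranteed. Third, we show that the obstruction also arises in uniform random samples and makes their covering ratio unbounded when a fixed fraction of the points is kept. None of this affects the characterization of PSVs in [1].

Section II fixes the notation and Section III describes the algorithms. Sections IV and V treat the one-step and the $\ell$-step case, Section VI treats random inputs, and Section VII concludes. All proofs are in the Appendix.

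## II. Notation and review of some metric concepts

We use the following symbols:

- $I$ is a set of $n$ input locations of one class, with a metric $v$. For $I\subset\mathbb R^d$ the metric is Euclidean;
- $K$ is the number of retained points, with $2\le K<n$, and $m:=n-K$;
- "$+$" and "$-$" also denote union and difference of sets;
- $\operatorname{sep}(A)$ is the least distance between two points of $A$, and is $+\infty$ if $|A|<2$;
- $\operatorname{sep}_K(A)$ is the maximum of $\operatorname{sep}$ over the $K$-subsets of $A$;
- $\operatorname{cov}(A):=\max_{x\in I}\min_{y\in A}v(x,y)$ is the covering radius of $A\subseteq I$;
- $\operatorname{cov}_K$ is the minimum of $\operatorname{cov}$ over the $K$-subsets of $I$.

A retained set $S$ of $K$ points is assessed by the ratios

$$\rho_{\rm sep}:=\frac{\operatorname{sep}_K(I)}{\operatorname{sep}(S)},\qquad \rho_{\rm cov}:=\frac{\operatorname{cov}(S)}{\operatorname{cov}_K}.\tag{1}$$

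The first refers to the quantity that greedy thinning tries to maximize. The second refers to its purpose of covering the visited region.

**Definition 1.** The set $I$ is *generic* if its pairwise distances are distinct. It is *ordered* if it has a linear order such that $v(x,z)>\max\{v(x,y),v(y,z)\}$ whenever $x<y<z$.

Subsets of a line are ordered, and so are planar sets along which both coordinates are monotone. Two elementary facts will be used repeatedly:

- deleting points never decreases $\operatorname{sep}$;
- among any $K+1$ points of $I$, two share a nearest point in an optimal covering set. Hence

$$|A|=K+1\ \Longrightarrow\ \operatorname{sep}(A)\le2\operatorname{cov}_K.\tag{2}$$

## III. Greedy thinning and the $\ell$-step look-ahead concept

As in [1], a point of a separable training set is a PSV if one labeled point can be added, preserving separability, so that the given point lies on the margin of the new hard-margin SVM.

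**Definition 2.** A *best $j$-deletion* of $A$ is a $j$-subset $R\subset A$ that maximizes $\operatorname{sep}(A-R)$.

---

**Algorithm 1** Greedy thinning with look-ahead $\ell$

1: set $A:=I$;

2: while $|A|>K$:

&emsp;(a) let $j\in\{1,\dots,\ell\}$ be congruent to $|A|-K$ modulo $\ell$;

&emsp;(b) remove a best $j$-deletion from $A$;

3: return $S:=A$.

---

Only the first block can have fewer than $\ell$ points. The case $\ell=1$ is [1, Algorithm 3], and the case $\ell\ge m$ is exhaustive search.

For $\ell=1$, ties occur even on generic inputs, because both endpoints of the closest pair may be best deletions. If there are two disjoint closest pairs, then every point is a best deletion, including an arbitrarily remote one. Upper bounds therefore need either genericity or a tie-breaking rule.

**Definition 3.** A run with $\ell=1$ is *tie-free* if the best deletion is unique at every iteration. The *lexicographic rule* [5] lists, for each point of $A$, its distances to the other points in increasing order, and deletes a point whose list is lexicographically smallest.

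**Proposition 4.** The lexicographic rule always selects a best 1-deletion. In particular, every tie-free run is a run of the lexicographic rule.

## IV. Worst-case analysis: the one-step case

### A. A planar example made of PSVs

Fix $1<q<2$ and unit vectors $u_0,u_1\in\mathbb R^2$ with $u_0^Tu_1=q(3-q^2)/2$. Place points alternately on the two rays:

$$z_i:=\frac{q^i}{q^2-1}\,u_{i\bmod2},\qquad i=0,1,2,\dots\tag{3}$$

The angle is chosen so that $1+q^2-2q\,u_0^Tu_1=(q^2-1)^2$. Together with $\|z_j-z_i\|\ge\|z_j\|-\|z_i\|$, this gives

$$\|z_i-z_{i+1}\|=\|z_i-z_{i+2}\|=q^i,\qquad \|z_i-z_j\|>q^{i+1}\quad(j\ge i+3),\tag{4}$$

$$\frac{j-i}{q+1}\le\|z_i-z_j\|\le q^j\Big\lceil\frac{j-i}2\Big\rceil\qquad(i<j).\tag{5}$$

For $q$ near 1 the points form a strip of almost equilateral triangles. The two shortest pairs meet at the first point, so that point must be deleted. What remains has the same form, and the deletions continue along the strip.

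**Proposition 5.** Let $\ell=1$, $2\le K<n$ and $\varepsilon>0$. Each of the following properties holds for some set $I$ of $n$ points in $\mathbb R^2$:

1) $\rho_{\rm sep}\ge(m+1)/2-\varepsilon$;
2) $\rho_{\rm cov}\ge\min\{m/2,K\}-\varepsilon$;
3) the hard-margin SVM trained after thinning misclassifies at least $m-1$ of the $m$ deleted points.

In each case the run is tie-free, and $I$ is the positive class of a separable training set, with one negative point, in which every point of $I$ is a PSV.

### B. Optimality of the example

**Proposition 6.** In every metric space, every run of the lexicographic rule satisfies

$$\rho_{\rm sep}\le1+\lfloor m/2\rfloor,\qquad\rho_{\rm cov}\le\min\{2m,4K\}.\tag{6}$$

On generic inputs, with $\ell=1$ and arbitrary tie-breaking, the second bound still holds and $\rho_{\rm sep}\le m$.

For odd $m$, the supremum of $\rho_{\rm sep}$ under the lexicographic rule is thus exactly $(m+1)/2$, both in the plane and over all metric spaces. For an agent that reduces 50 points to 5, as in the experiments of [1], it equals 23. The worst covering ratio is $\Theta(\min\{m,K\})$.

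### C. Ordered data

The example has no one-dimensional counterpart.

**Proposition 7.** If $I$ is ordered, every run of the lexicographic rule satisfies $\rho_{\rm sep}\le3$ and $\rho_{\rm cov}\le6$. No constant smaller than 3 bounds $\rho_{\rm sep}$ for all $n$ and $K$, even for $I\subset\mathbb R$.

**Remark 8.** Distinct, mutually non-dominated vectors in $\mathbb R^2$ form an ordered set. On the other hand, every planar set embeds isometrically in the plane $f_1+f_2+f_3=0$, whose points are mutually non-dominated. So one call of the SPEA2 truncation, with the Euclidean distance on distinct objective vectors, has worst-case separation ratio 3 for two objectives and $m/2+O(1)$ for three or more.

## V. Worst-case analysis: the $\ell$-step case

### A. Lower bound

For $d\ge2$ define

$$\Phi:=\frac m\ell\,\min\Big\{1,\frac K\ell\Big\}^{1/(d-1)},\qquad\lambda:=\frac{K^{1/d}\,m^{1-1/d}}{\ell}.\tag{7}$$

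A look-ahead of $\ell$ is defeated by $\ell$ copies of the strip at interleaved scales, because the best block then consists of the $\ell$ tips. The dimension limits how tightly the far ends of the copies can be packed.

**Proposition 9.** Let $d\ge2$, $\ell\ge1$ and $K\ge2$.

1) For every $n>K$ there is a generic set of $n$ points in $\mathbb R^d$ on which every run of Algorithm 1 has $\rho_{\rm sep}\ge\Phi/(80\sqrt d)$.
2) For every $\varepsilon>0$ and all sufficiently large $n$, there is a generic set of $n$ points in $\mathbb R^2$ on which every run has $\rho_{\rm cov}\ge2K-\varepsilon$.

Both statements remain true if the block size varies arbitrarily in $\{1,\dots,\ell\}$. They also remain true if some iterations remove only a point of the best deletion that belongs to a closest pair, as in a receding-horizon implementation.

### B. Matching upper bound

**Proposition 10.** Let $d\ge2$ and let $I\subset\mathbb R^d$ be generic. Every run of Algorithm 1 satisfies

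$$\rho_{\rm sep}\le\min\big\{e^{12\lambda},\ e^{12}(1+10\,\Phi)\big\}.\tag{8}$$

Hence, in fixed dimension, the worst separation ratio over generic inputs is $\Theta(1+\Phi)$, uniformly in $n$, $K$ and $\ell$.

Suppose now that $K\le n/2$. Then $\Phi=\lambda^{d/(d-1)}$ for $\ell\ge K$, and $\Phi\ge\lambda$ for $\ell<K$. The look-ahead therefore has the threshold

$$\ell^*=K^{1/d}\,n^{1-1/d}.$$

The worst-case ratio tends to infinity if $\ell/\ell^*\to0$, and tends to 1 if $\ell/\ell^*\to\infty$.

## VI. Random input locations

A strip of $L$ points needs relative precision only of order $1/L$. As a consequence, long strips surrounded by empty space occur in large random samples.

**Proposition 11.** Fix $d\ge2$ and $p\in(0,1)$. Let $x_1,\dots,x_n$ be independent and uniform in $[0,1]^d$, and let $K=\lfloor pn\rfloor$ and $\ell=1$. Break ties either by the lexicographic rule or by deleting the candidate of smallest index. There are $c_1,c_2>0$, depending only on $d$ and $p$, such that with probability tending to 1

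$$c_1(\log n)^{1/d}\le\rho_{\rm cov}\le c_2(\log n)^{1/d}.\tag{9}$$

The proof shows that $\operatorname{cov}(S)$ has order $(\log n/n)^{1/d}$. By a union bound over a grid of cubes, this order is already achieved by keeping $x_1,\dots,x_K$ without looking at them.

## VII. Conclusions

Already in the plane, the thinning stage of [1] can lose a factor linear in the number of deleted points. No tie-breaking rule prevents this, and for $K\le n/2$ a constant guarantee requires a look-ahead of order $K^{1/d}n^{1-1/d}$.

A practical remedy is farthest-point traversal [7], [8], for which both ratios are at most 2. Read backwards, that traversal also deletes an endpoint of a closest pair at every step. The loss is thus caused by the greedy choice between the two endpoints. The behavior on random inputs with $K\ll n$, and on random-walk trajectories such as those simulated in [1], is left open.

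## Appendix

Throughout, $s:=\operatorname{sep}(S)$. When $\ell=1$, we write $\delta$ for the separation of the current set just before the last deletion. All earlier sets have separation at most $\delta$. Moreover $\delta\le s$, and $\delta\le2\operatorname{cov}_K$ by (2).

### A. Proof of Proposition 4

Let the rule select $a\in A$. Fix a nearest neighbor $b$ of $a$, called its *partner*, so that $v(a,b)=\operatorname{sep}(A)$. Let $\alpha$ and $\beta$ be the distances from $a$ and from $b$ to $A-a-b$. They are the second entries of two lists with the same first entry, so

$$\alpha\le\beta.\tag{10}$$

Deleting a point other than $a$ and $b$ leaves the separation unchanged. With $\gamma:=\operatorname{sep}(A-a-b)$,

$$\operatorname{sep}(A-a)=\min\{\beta,\gamma\}\ge\min\{\alpha,\gamma\}=\operatorname{sep}(A-b).$$

Thus $a$ is a best deletion. ∎

We record a consequence of (10). Given $\tau\ge\delta$, call the deletion of $a$ *crowded* if $\alpha\le\tau$ and *terminal* otherwise. After a terminal deletion, no other remaining point is within $\tau$ of $b$. Therefore:

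**(T)** The partner in a terminal deletion belongs to $S$ and is the partner in no later deletion. If $\tau=s$, it belongs to no closest pair of $S$.

### B. Proof of Proposition 5

Suppose the current set is $\{z_i,\dots,z_k\}$ with $k\ge i+2$. By (4), deleting $z_i$ leaves separation $q^{i+1}$, while any other deletion leaves a pair at distance $q^i$. So $z_i$ is the unique best deletion. This is unaffected by adding points that are sufficiently far from the strip and from each other.

1) Take $z_0,\dots,z_{m+1}$ and $K-2$ such remote points on the ray of $u_0$. The run deletes $z_0,\dots,z_{m-1}$, so $s=q^m$. The remote points together with $z_0$ and $z_{m+1}$ have separation at least $(m+1)/(q+1)$, by (5). Let $q\to1$.

2) Take $I=\{z_0,\dots,z_{n-1}\}$. Then $S=\{z_m,\dots,z_{n-1}\}$, so $\operatorname{cov}(S)\ge m/(q+1)$. Let $h:=\lceil m/(4K)\rceil$. Since $K(4h+1)\ge n$, the indices split into at most $K$ intervals of at most $4h+1$ elements. Selecting a middle element of each and using (5) gives $\operatorname{cov}_K\le q^nh$. As $q\to1$, the resulting lower bound on $\rho_{\rm cov}$ tends to $m/(2h)$. This equals $m/2$ if $m\le4K$, and is at least $K$ otherwise.

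In all cases the negative point is $x^-:=-\eta(u_0+u_1)$ with $\eta>0$ small.

3) Take the set of part 2 with $q=\sqrt3$, so that $u_0\perp u_1$. Projection on $u_0+u_1$ shows that $x^-$ is at distance at least $\|z_m\|/\sqrt2$ from the convex hull of $S$. The SVM trained on $S$ and $x^-$ therefore labels as negative the open ball of radius $\|z_m\|/(2\sqrt2)$ around $x^-$. For $i\le m-2$ we have $\|z_i\|\le\|z_m\|/3$, so $z_i$ lies in this ball when $\eta$ is small.

It remains to check the PSV property. Let $z\in I$ lie on the ray of $u_0$; the other ray is symmetric. Let $w$ be the unit vector with $w^Tu_0=0<w^Tu_1$. Then $w^Tx\ge0$ on $I$, $w^Tz=0$ and $w^Tx^-<0$. Add the negative point $z-tw$, where $0<t<-w^Tx^-$. The slab $-t\le w^Tx\le0$ separates the classes. Its width equals the distance from $z$ to the new point, so it is optimal, and $z$ lies on its boundary. ∎

### C. Proof of Proposition 6

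*Separation under the lexicographic rule.* Take $\tau=s$. Order $I$ by time of deletion, with the points of $S$ last. Let $X$ be any $K$-subset of $I$.

From each $x\in X$ build an increasing sequence $x=x_0<x_1<\cdots$ as follows. If the deletion of $x_{2i}$ is crowded, let $x_{2i+1}<x_{2i+2}$ be two later points within $s$ of it. If it is terminal, let $x_{2i+1}$ be its partner. Stop at the first term $x_k\in S$, and call $x_k$ the *end* and $k$ the *length* of the sequence. By construction,

$$v(x,x_i)\le\lceil i/2\rceil s.\tag{11}$$

It suffices to find two points of $X$ at distance at most $Ds$, for some integer $D\le1+m/2$.

Suppose the sequences of two points $x\ne y$ meet, and let $x_i=y_j$ be their smallest common term. The $i+j$ preceding terms are distinct deleted points, so $i+j\le m$. By (11), we can take $D=\lceil i/2\rceil+\lceil j/2\rceil$.

Otherwise the $K$ sequences are disjoint. Their ends exhaust $S$, and any two lengths sum to at most $m$. Choose $x,y$ whose ends form a closest pair of $S$, and let $k,k'$ be their lengths. If both are even, take $D=k/2+1+k'/2$.

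If, say, $k$ is odd, then by (T) the deletion of $x_{k-1}$ is crowded. Its second selected neighbor comes after $x_k$, so it belongs to $S$. It is therefore the end of another sequence, of some length $k''$. That end is within $(k+1)s/2$ of $x$, and we can take $D=(k+1)/2+\lceil k''/2\rceil$. This proves the first bound in (6).

*Covering.* Under the lexicographic rule, and under any rule on generic inputs, each deleted point belongs to a closest pair of the current set. Put $r:=\operatorname{cov}_K$. Every point of $I$ is then joined to $S$ by a chain of at most $m$ steps, each of length at most $\delta\le2r$. Hence $\operatorname{cov}(S)\le2mr$.

Next, partition $I$ into $K$ clusters of diameter at most $2r$. From the start of a chain, jump to its last point in the same cluster, take one step of the chain, and repeat until the end is reached. No cluster is met twice, so $\operatorname{cov}(S)\le4Kr$.

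*Separation under arbitrary tie-breaking.* Let $a$ be deleted from the generic set $A$, and let $\{a,b\}$ be the closest pair. A $K$-subset containing both points has separation at most $s$. In a $K$-subset containing $a$ but not $b$, replacing $a$ by $b$ loses at most $s$. Thus $\operatorname{sep}_K(A)\le\operatorname{sep}_K(A-a)+s$. Before the last deletion $\operatorname{sep}_K(A)=s$, so $\operatorname{sep}_K(I)\le ms$. ∎

### D. Proof of Proposition 7

*Upper bounds.* Intervals refer to the order of $I$. Fix $\tau\ge\delta$, and let $a$ be deleted from $A$ with partner $b$. Then $b$ is adjacent to $a$ in $A$.

The distance $\alpha$ is not attained at a point $y$ beyond $b$, since this would give $\beta\le v(b,y)<v(a,y)=\alpha$, contrary to (10). So it is attained at the point adjacent to $a$ on the other side. It follows that the two extreme points of $I$ are never deleted, and that in a crowded deletion both adjacent points are within $\tau$ of $a$.

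Write $S=\{f_1<\dots<f_K\}$. By (T), $f_j$ is the partner in at most one terminal deletion. Let $[l_j,r_j]$ be the interval spanned by $f_j$ and the point so deleted, or $\{f_j\}$ if there is none. Its diameter is at most $\tau$.

We claim that $r_j<l_{j+1}$. Each deleted endpoint was adjacent to its partner at the time of deletion, so the only alternative is $f_j<l_{j+1}<r_j<f_{j+1}$. In that case each of the two middle points would have been deleted before the other, which is impossible.

If some points lie strictly between $r_j$ and $l_{j+1}$, consider the last of them to be deleted. Its deletion is crowded, and its two adjacent points at that time enclose $[r_j,l_{j+1}]$. Hence $v(r_j,l_{j+1})\le2\tau$. Whether or not such points exist,

$$\operatorname{diam}\,[l_j,l_{j+1})\le3\tau,\qquad\operatorname{diam}\,(r_j,r_{j+1}]\le3\tau.\tag{12}$$

Take $\tau=s$, and let $f_i,f_{i+1}$ be a closest pair of $S$. By (T), $l_i=f_i$ and $r_{i+1}=f_{i+1}$. The $K-1$ intervals

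$$[l_j,l_{j+1})\ \ (j<i),\qquad[f_i,f_{i+1}],\qquad(r_j,r_{j+1}]\ \ (i<j<K)$$

cover $I$, and each has diameter at most $3s$. By the pigeonhole principle, $\operatorname{sep}_K(I)\le3s$.

Now take $\tau=\delta$. The intervals $[l_j,l_{j+1})$ and $[l_K,r_K]$ cover $I$, and each contains a point of $S$. So $\operatorname{cov}(S)\le3\delta\le6\operatorname{cov}_K$.

*Sharpness.* Let $0<\varepsilon<1$. Take a set $B$ of $3k+1$ points on the line with consecutive gaps $a_1,b_1,c_1,\dots,a_k,b_k,c_k$. Choose the gaps distinct and in $(1,1+\varepsilon)$, with every $a_i$ smaller than every $b_j$, and every $b_i$ smaller than every $c_j$. Let $K=k+2$.

The first $k$ deletions merge each $a_i$ with $b_i$. Only $k-1$ further deletions take place, so one of the $k$ disjoint pairs with gap $c_i$ survives. Hence $s<1+\varepsilon$.

We now refine $B$ without changing the outcome. Suppose a set has distinct gaps, the largest less than twice the smallest, and insert all midpoints. As long as a midpoint remains, there are exactly two closest pairs, and they meet at a midpoint. So the run first deletes all midpoints, without ties. This property survives a small displacement of the midpoints, which we choose so that the new gaps are again distinct and within a factor less than 2.

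Iterating gives a set $I\supset B$ with arbitrarily small gaps whose run passes through $B$. Then $\operatorname{sep}_K(I)$ approaches $\operatorname{diam}(B)/(K-1)>3k/(k+1)$. Let $k\to\infty$ and $\varepsilon\to0$. ∎

### E. Proof of Proposition 9

*Construction.* In part 1 we may assume $m\ge\ell$, since otherwise $\Phi<1$. Put

$$h:=\min\{K-1,\ell\},\qquad N:=m+1+h,\qquad g:=\big\lceil(\ell/h)^{1/(d-1)}\big\rceil.$$

Place (3) in the first two coordinates, with $u_0$ along the first axis and $u_1$ above it. As $q\to1$,

$$z_i-z_0\ \to\ \big(i/2,\ (i\bmod2)\sqrt3/2,\ 0,\dots,0\big).\tag{13}$$

Define $y_0,\dots,y_{N-1}$ by

$$y_{i\ell+k}:=t_k+q^{k/\ell}(z_i-z_0),\qquad0\le k<\ell.$$

These points form $\ell$ strips. Divide the strips into $h$ nonempty *bundles* of at most $g^{d-1}$ strips each. Within a bundle, let the translations $t_k$ be distinct points of a translate of $\{0\}\times\{0,3,\dots,3(g-1)\}^{d-1}$.

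Add $K-1-h$ isolated points, so that there are $n$ points in total. Put the bundles and the isolated points at distance greater than $N$ from one another. Finally, take $q$ so close to 1 that $q^N<2$ and different strips are more than 2 apart. This is possible by (13), since $3-\sqrt3/2>2$.

*Forced deletions.* By (4), $y_b$ is at distance $q^{b/\ell}$ from $y_{b+\ell}$ and $y_{b+2\ell}$, and is farther from all other points of larger index.

Suppose the current set consists of the isolated points and $y_a,\dots,y_{N-1}$, where $a\le N-3\ell$, and let $j\le\ell$. The $j$ triples

$$\{y_b,\,y_{b+\ell},\,y_{b+2\ell}\},\qquad a\le b<a+j,$$

are disjoint. Deleting $y_a,\dots,y_{a+j-1}$ leaves separation at least $q^{(a+j)/\ell}$. Any other $j$-set either misses a triple, or meets every triple exactly once and spares some $y_b$. In both cases a pair at distance $q^{b/\ell}<q^{(a+j)/\ell}$ remains.

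So $\{y_a,\dots,y_{a+j-1}\}$ is the unique best $j$-deletion, and its only point in a closest pair is $y_a$. Every allowed variant therefore deletes the $y_b$ in order, until it stops or fewer than $3\ell$ of them remain.

*Part 1.* The run cannot stop while $3\ell$ strip points remain, because $3\ell+K-1-h>K$. Thus $S$ consists of isolated points and points $y_b$ with $b\ge N-3\ell$.

These candidates form at most $K-1$ groups, one for each bundle or isolated point. By (13), for $q$ near 1, two candidates in the same bundle differ by less than $3g$ in every coordinate. Two points of $S$ share a group, so

$$s\le3g\sqrt d\le12\sqrt d\,\max\{1,\ell/K\}^{1/(d-1)}.$$

For comparison, select $y_0$, $y_{\ell\lfloor m/\ell\rfloor}$, one point from each other bundle, and all isolated points. By (5), these $K$ points have separation at least $\lfloor m/\ell\rfloor/3\ge m/(6\ell)$. Hence $\rho_{\rm sep}\ge\Phi/(72\sqrt d)$.

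*Part 2.* Use a single planar bundle of $\ell$ strips, with $N=n$, no isolated points, and $q$ sufficiently close to 1. The set is within Hausdorff distance $O(\ell)$ of a segment of length $L=n/(2\ell)$, so $\operatorname{cov}_K\le L/(2K)+O(\ell)$. The output lies among the last $\max\{K,3\ell\}$ points, so $\operatorname{cov}(S)\ge L-O(K+\ell)$. The quotient of these bounds tends to $2K$ as $n\to\infty$.

The forced deletions rest on finitely many strict inequalities. In both parts, a small perturbation therefore makes the input generic, preserves those deletions, and changes the estimates arbitrarily little. ∎

### F. Proof of Proposition 10

Index the run backwards as $S=A_0\subset A_1\subset\dots\subset A_T=I$, where $T=\lceil m/\ell\rceil$. Then $|A_t|=K+t\ell$ for $t<T$. Put $s_t:=\operatorname{sep}(A_t)$ and $a_t:=\operatorname{sep}_K(A_t)$. The sequence $s_t$ is nonincreasing, the sequence $a_t$ is nondecreasing, and $s_t\le a_t$. The last deletion is optimal, so $a_1=s$.

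Every point of $A_{t+1}$ is within $s_t$ of $A_t$. Otherwise, exchanging it for an endpoint of the unique closest pair of $A_t$ would give a strictly better deletion.

Move the points of an optimal $K$-subset of $A_{t+1}$ to their nearest points in $A_t$. If $a_{t+1}>2s_t$, the images are distinct and have separation at least $a_{t+1}-2s_t$. So in every case

$$a_{t+1}\le a_t+2s_t.\tag{14}$$

A maximal subset of $A_t$ with all distances greater than $a_t$ has fewer than $K$ points, and the closed balls of radius $a_t$ around them cover $A_t$. The open balls of radius $s_t/2$ around the points of $A_t$ are disjoint. Comparing volumes gives $|A_t|\le K(1+2a_t/s_t)^d\le K(3a_t/s_t)^d$. Hence

$$s_t\le3a_t\Big(\frac K{t\ell}\Big)^{1/d},\qquad1\le t<T.\tag{15}$$

Since $\sum_{i=1}^t i^{-1/d}\le2t^{1-1/d}$ for $d\ge2$, inequalities (14) and (15) yield

$$a_{t+1}\le s\exp\!\big(12\,(K/\ell)^{1/d}\,t^{1-1/d}\big),\qquad0\le t<T.\tag{16}$$

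Taking $t=T-1<m/\ell$ gives $\rho_{\rm sep}\le e^{12\lambda}$.

If $\ell\le K$, then (14) alone gives $a_T\le s+2(T-1)s\le(1+2\Phi)s$.

If $\ell>K$, put $\theta:=(\ell/K)^{1/(d-1)}>1$ and $t_0:=\lfloor\theta\rfloor\ge\theta/2$. Then $\Phi=m/(\ell\theta)$, and the exponent in (16) equals $12(t/\theta)^{1-1/d}$. If $T-1\le t_0$, it follows that $a_T\le e^{12}s$. Otherwise $a_{t_0}\le a_{t_0+1}\le e^{12}s$, and (15) gives

$$s_{t_0}\le3\cdot2^{1/d}e^{12}s/\theta\le5e^{12}s/\theta.$$

Since $s_t$ is nonincreasing, (14) now gives

$$a_T\le a_{t_0+1}+2(T-1)s_{t_0}\le e^{12}(1+10\,\Phi)\,s.\qquad∎$$

### G. Proof of Proposition 11

Rescale the cube to have volume $n$. Constants depend only on $d$ and $p$, and $\omega_d$ is the volume of the unit ball. The input is almost surely generic, so each deleted point belongs to the current closest pair.

*The scale of the optimum.* Cut the cube into $\lfloor(K-1)^{1/d}\rfloor^d$ equal subcubes. Their diameter is at most a constant $D$, so $s\le D$ and $\operatorname{cov}_K\le D$.

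The number of pairs at distance at most $2\gamma$ has mean at most $n\omega_d(2\gamma)^d/2$. Its variance is $O(n)$, because disjoint pairs are independent and two distinct overlapping pairs are both short with probability $O(n^{-2})$. Fix $\gamma>0$ with $\omega_d(2\gamma)^d\le1-p$. By Chebyshev's inequality, with probability tending to 1 there are fewer than $m$ such pairs.

The $m$ deletions destroy $m$ distinct pairs of length at most $\delta$. On this event, using (2),

$$2\gamma<\delta\le s\le D,\qquad\gamma<\operatorname{cov}_K\le D.\tag{17}$$

The two events below are estimated for a unit-intensity Poisson process in the cube, with independent uniform marks defining the index order. Conditioning on exactly $n$ points recovers our model and multiplies probabilities by at most $O(\sqrt n)$. Failure probabilities $O(1/n)$ therefore suffice.

*Upper bound.* Cut the cube into at most $n$ equal boxes with side between $R$ and $2R$, where $R=C(\log n)^{1/d}$. Each box contains $\lfloor R/(3D)\rfloor^d$ disjoint cubes of side $3D$. Independently and with constant positive probability, such a cube contains exactly one point, located in the interior of its central subcube of side $D$. That point has no neighbor within $D$ and is never deleted.

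For $C$ large, a given box contains no such point with probability at most $n^{-2}$. Outside an event of probability at most $1/n$, every box thus meets $S$, and $\operatorname{cov}(S)\le2R\sqrt d$.

*Lower bound.* Put

$$L:=\Big\lfloor\frac{(\tfrac15\log n)^{1/d}}{10\gamma}\Big\rfloor,\qquad q:=2^{1/(2L)},\qquad\eta:=\frac{\gamma(q-1)}8.$$

The cube contains $\Omega(n/\log n)$ disjoint cubic cells of side $10\gamma L$. In each cell place a translate of the template $\gamma z_0,\dots,\gamma z_{L+1}$, with its first point at the center. By (5), the template lies within $2\gamma L$ of the center.

Call a cell *good* if it contains exactly $L+2$ sample points $z'_0,\dots,z'_{L+1}$, each within $\eta$ of the corresponding template point, and their indices increase in this order. This has probability

$$\frac{e^{-(10\gamma L)^d}(\omega_d\eta^d)^{L+2}}{(L+2)!}\ \ge\ n^{-1/5}e^{-O(L\log L)}\ \ge\ n^{-1/4}$$

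for large $n$, because $d\ge2$ gives $L\log L=o(\log n)$. The cells are independent, so for large $n$ the probability that none is good is at most $e^{-\sqrt n}$.

Assume (17) and fix a good cell. We show by induction that $z'_0,\dots,z'_{L-1}$ are deleted in this order. Suppose the points remaining in the cell are $z'_i,\dots,z'_{L+1}$, with $i\le L-1$. By (4) and $4\eta<\gamma(q-1)$, the pairs $\{z'_i,z'_{i+1}\}$ and $\{z'_i,z'_{i+2}\}$ are shorter than $2\gamma$. They are also shorter than every other current pair with an endpoint in the cell.

Since $s>2\gamma$, some point of the cell is eventually deleted. When this first happens, the closest pair is one of those two pairs, say $\{z'_i,b\}$. The second-nearest distance of $z'_i$ is smaller than that of $b$, so the lexicographic rule selects $z'_i$. By Proposition 4, $z'_i$ is a best deletion. The only other possible best deletion is $b$, which has a larger index. So the index rule also selects $z'_i$, completing the induction.

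By (5), for large $n$ no retained point lies within $\gamma L/4$ of $z'_0$. Thus $\gamma L/4\le\operatorname{cov}(S)\le2R\sqrt d$ with probability tending to 1. Together with (17), this proves (9). ∎
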